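\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hcX}{\hat{\mathcal{X}}}
\newcommand{\hcY}{\hat{\mathcal{Y}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dmax}{d_{\max}}

\title{Universal Lossy Complementary Delivery in Linear Time with Optimal Rate and Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
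\maketitle

\begin{abstract}
In complementary delivery, one encoder describes two correlated sources
to two decoders, each of which knows one source and wants the other. We
study the lossy problem for finite alphabets, assuming that every letter
has a reproduction of distortion zero. A universal variable-length code
is constructed which meets both distortion levels on every input and,
for rational distortion data, runs in linear time. For every
finite-state source and every $\gamma>0$, the probability that its rate
exceeds $R+\gamma$ is at most $1+o(1)$ times the error probability of
the best rate-$R$ code designed for that source. For memoryless sources,
the optimal error exponent is expressed through the operational
rate-distortion function, and the code attains it. Further, for almost
every memoryless source, the optimal code size is shown to depend on the
error probability through a Gaussian dispersion term, along a set of
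block lengths of density one. This term is attained by a second
universal code, which is not efficient. No single-letter formula for the
optimal rate is assumed.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ource} coding with side information goes back to
Slepian and Wolf \cite{SW} in the lossless case and to Wyner and Ziv
\cite{WZ} in the lossy case. \emph{Complementary delivery} is a variant
with one encoder and two decoders, which models the downlink of a
two-way relay \cite{WWW,TGK}. The encoder sees both $X$ and $Y$ and
broadcasts one message. Decoder 1 knows $Y$ and estimates $X$, while
decoder 2 knows $X$ and estimates $Y$.

For the lossless problem, a universal code with the optimal error
exponent was given by Kimura, Uyematsu and Kuzuoka \cite{KUK}. For the
lossy problem, Kuzuoka, Kimura and Uyematsu \cite{KKU08} built a
universal code from Wyner-Ziv codes. Its rate is the larger of two
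Wyner-Ziv rates, which can exceed the optimal rate. The same authors
later attained the optimal rate universally for stationary ergodic
sources, in a more general network \cite{KKU10}. That theorem, the
strongest that we know for this problem, concerns the first-order rate
under expected distortion. It does not bound the speed at which the
probability of excess distortion decays.

In this paper, we construct a universal lossy code which is optimal in
its error probability as well as in its rate, and which runs in linear
time. We assume finite alphabets and normal distortion measures (Section
\ref{sec:pre}), and the time bound assumes rational distortion data. The
main result, Theorem \ref{thm:main}, compares the code with every code
designed for a given finite-state source, whatever its complexity. After
an arbitrarily small increase of the rate, the universal code loses only
a factor $1+o(1)$ in error probability. The source need not be stationary
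or ergodic. For memoryless sources this leads to the exact error
exponent at every rate, and an exponential strong converse also holds
(Theorem \ref{thm:exp}). These results are counterparts of Merhav's
theorem on the overflow probability of universal lossless codes
\cite{Merhav91} and of Marton's exponent \cite{Marton}.

Next, we turn to the second-order term. For every memoryless source we
prove a converse of the type of Kostina and Verd\'u \cite{KV} (Theorem
\ref{thm:kv}). For almost every memoryless source we determine the
dispersion along a set of block lengths of density one (Theorem
\ref{thm:disp}). The expansion contains an $o(n)$ centering term which is
independent of the error probability. When the single-letter rate of
Kimura and Uyematsu \cite{KU} is optimal, this term is negligible and no
block length is excluded.

The proofs count how many pairs of a given joint type can be served by
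one message. This count is supermultiplicative, and the resulting
concavity takes the place of a single-letter formula. The code sorts
short segments of the input by their statistics and deals them into
small groups, so that every group resembles the whole input.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:code}
presents the linear-time code and its performance, Section
\ref{sec:second} treats the second-order term, and Section
\ref{sec:concl} lists open questions. All proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}
Logarithms are to the base 2. Entropy, binary entropy and divergence are
written $H$, $h$ and $D(\cdot\Vert\cdot)$, and $\norm{\cdot}$ is the
$\ell_1$ norm. The alphabets $\cX,\cY,\hcX,\hcY$ are finite. We put
$\cZ=\cX\times\cY$ and $q=\abs{\cZ}\geq2$, and write $Z=(X,Y)$ and
$\z=(\x,\y)$.

Two distortion measures $d^{(1)}\colon\cX\times\hcX\to[0,\dmax]$ and
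$d^{(2)}\colon\cY\times\hcY\to[0,\dmax]$, not both identically zero, and
two levels $\Delta^{(1)},\Delta^{(2)}\in[0,\dmax]$ are fixed throughout.
Constants may depend on them and on the alphabets. The average of
$d^{(i)}$ over $n$ letters is $d_n^{(i)}$. We assume that the measures
are \emph{normal}, which means that each source letter has a
reproduction of distortion zero. Other measures are discussed in Remark
\ref{rem:normal}.

A discrete memoryless source (DMS) is identified with the distribution
$P$ of $Z$. An \emph{$S$-state source} has the law
\[
 \Pr\{Z^n=\z\}=\sum_{\sigma_0,\dots,\sigma_n\in\{1,\dots,S\}}
 \pi(\sigma_0)\prod_{i=1}^nW(z_i,\sigma_i|\sigma_{i-1})
\]
for an arbitrary initial distribution $\pi$ and kernel $W$. Markov
sources of any finite order and hidden Markov sources are of this form.

The \emph{count vector} $N$ of $\z\in\cZ^n$ lists how often each letter
occurs, so that $N/n$ is the joint type. The set of sequences with count
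vector $N$ is $\cT_N$. There are at most $(n+1)^q$ count vectors with
$\norm{N}=n$, and \cite{CK}
\begin{equation}
 (n+1)^{-q}2^{nH(N/n)}\leq\abs{\cT_N}\leq2^{nH(N/n)}.\label{eq:types}
\end{equation}
For $\z\in\cZ^n$, let $Q_l(\z)$ be the empirical distribution on $\cZ^l$
of its first $\lfloor n/l\rfloor$ non-overlapping blocks of length $l$.
When $l$ divides $n$, the sequences sharing a value of $Q_l$ form an
\emph{$l$-block type class}.

\section{Lossy complementary delivery in linear time}\label{sec:code}
\subsection{Previous results}
\begin{definition}
A \emph{code} of block length $n$ consists of a finite set $\cM_n$ of
messages and mappings
\[
 f_n\colon\cZ^n\to\cM_n,\quad
 \phi_n^{(1)}\colon\cM_n\times\cY^n\to\hcX^n,\quad
 \phi_n^{(2)}\colon\cM_n\times\cX^n\to\hcY^n.
\]
Its distortions on $\z$ are $d_n^{(1)}(\x,\phi_n^{(1)}(f_n(\z),\y))$ and
$d_n^{(2)}(\y,\phi_n^{(2)}(f_n(\z),\x))$. An \emph{error} occurs if the
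$i$-th distortion exceeds $\Delta^{(i)}$ for some $i$. For a given
source and $R\geq0$, $P_e^*(n,R)$ is the least error probability of a
code with at most $2^{nR}$ messages.
\end{definition}

In a \emph{variable-length code}, $\cM_n$ is a prefix-free set of binary
strings, and $\ell_n(\z)$ is the length of $f_n(\z)$. By keeping only the
strings of length at most $nR$, one obtains a code with at most $2^{nR}$
messages. If the original code makes no error, the error probability of
the new one is at most $\Pr\{\ell_n(Z^n)>nR\}$. Hence every overflow
bound below is also a bound for a fixed-rate code.

\begin{definition}
The \emph{optimal rate} $R^*$ of a source is the infimum of
$\limsup_n(1/n)\log\abs{\cM_n}$ over the sequences of codes whose $i$-th
expected distortion has limit superior at most $\Delta^{(i)}$, $i=1,2$.
For a DMS $P$ it is written $R^*(P)$.
\end{definition}

Let $R_{WZ}^{(1)}(P)$ be the Wyner-Ziv rate of $X$ with side information
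$Y$ at level $\Delta^{(1)}$, and define $R_{WZ}^{(2)}(P)$ symmetrically.
Also let
\[
 R_{KU}(P)=\min\max\{I(X;U|Y),I(Y;U|X)\},
\]
where the minimum is over $P_{U|XY}$ with $\abs{\cU}\leq q+2$ and
functions $\varphi^{(1)},\varphi^{(2)}$ such that
$E[d^{(1)}(X,\varphi^{(1)}(U,Y))]\leq\Delta^{(1)}$ and
$E[d^{(2)}(Y,\varphi^{(2)}(U,X))]\leq\Delta^{(2)}$. Both $R_{KU}(P)$ and
$\max_iR_{WZ}^{(i)}(P)$ are upper bounds on $R^*(P)$ \cite{KU,TGK}. The
equality $R^*=R_{KU}$ is stated in \cite{KU}, but the later paper
\cite{TGK} treats a single-letter characterization as unresolved. We do
not assume this equality.

The known universal coding theorems are the following.

\begin{theorem}[{\cite[Theorem 7]{KKU08}}]\label{thm:old}
Given $R,\gamma>0$, one sequence of codes has the following property.
For each DMS $P$ with $\max_iR_{WZ}^{(i)}(P)\leq R$ and all large $n$,
the rate is at most $R+\gamma$, and the $i$-th distortion exceeds
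$\Delta^{(i)}+\gamma$ with probability at most $\gamma$, $i=1,2$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1]{KKU10}}, specialized]\label{thm:old2}
Given $R,\gamma>0$, one sequence of codes has the following property.
For each stationary ergodic source with $R^*\leq R$ and all large $n$,
the rate is at most $R+\gamma$, and the $i$-th expected distortion is at
most $\Delta^{(i)}+\gamma$, $i=1,2$.
\end{theorem}

\subsection{Universal coding based on sorted segments}\label{subsec:code}
A \emph{decoder pair} of length $n$ consists of mappings
$\psi^{(1)}\colon\cY^n\to\hcX^n$ and $\psi^{(2)}\colon\cX^n\to\hcY^n$.
It \emph{serves} $\z$ if
\[
 d_n^{(1)}(\x,\psi^{(1)}(\y))\leq\Delta^{(1)},\qquad
 d_n^{(2)}(\y,\psi^{(2)}(\x))\leq\Delta^{(2)}.
\]
A \emph{cover} of a set of sequences is a list of decoder pairs such
that each sequence in the set is served by one of them. Every message of
a code defines a decoder pair, and every list of decoder pairs defines a
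code. By normality, each $\z$ is served by a pair of constant mappings.

The code has three parameters. Let $m$, $k$ and $b$ be, in this order,
the largest powers of two satisfying
\begin{equation}
 q^{2m}\leq\sqrt{\log n},\qquad 2^k\leq\sqrt m,\qquad q^b\leq\sqrt k.
 \label{eq:param}
\end{equation}
All three tend to infinity with $n$, $b$ divides $k$, and $k$ divides
$m$. For the finitely many $n$ at which they do not exist, $\z$ is sent
uncoded. Put $G=\lfloor n/m\rfloor$ and $r=m/k$. For every $b$-block type
class in $\cZ^m$, all terminals find the same smallest cover by
exhaustive search.

The encoder works in four steps.
\begin{enumerate}
\item It cuts the first $Gm$ letters of $\z$ into $Gr$ \emph{segments}
of length $k$. The \emph{label} of a segment is its $b$-block type. All
labels are sent, each with the same number of bits.
\item It sorts the segments by label, breaking ties by position. For
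$0\leq i<G$, the $r$ segments whose ranks are congruent to $i$ modulo
$G$ are concatenated into the $i$-th \emph{group}, a member of $\cZ^m$.
\item For each group, it sends the index of a decoder pair serving the
group in the cover of its $b$-block type class. If that cover has $C$
members, the index takes $\lceil\log C\rceil$ bits.
\item It sends the last $n-Gm$ letters uncoded.
\end{enumerate}

From the labels, each decoder knows the positions and the $b$-block type
of every group, and hence the length of every index. In particular the
code is prefix-free. The decoder arranges its side information into the
same groups, applies its half of each indicated decoder pair, and
returns the outputs to their original positions. The last letters are
reproduced with distortion zero.

Our main result is the following.

\begin{theorem}\label{thm:main}
For finite alphabets and normal distortion measures, the above
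variable-length code, which does not depend on the source, has these
properties.
\begin{enumerate}
\item It makes no error on any $\z\in\cZ^n$. If the distortion values
and levels are rational, then construction, encoding and decoding take
$O(n)$ operations on a random access machine with $O(\log n)$-bit words.
\item For every stationary ergodic source and every $R>R^*$,
$\Pr\{\ell_n(Z^n)>nR\}\to0$.
\item For every $S$ and $\gamma>0$ there is $n_0(S,\gamma)$ such that,
for all $n\geq n_0$, all $S$-state sources and all $R\geq0$,
\begin{equation}
 \Pr\{\ell_n(Z^n)>n(R+\gamma)\}\leq\frac{P_e^*(n,R)}{1-2^{-n\gamma/4}}.
 \label{eq:main}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. Part 2 recovers the rate of
Theorem \ref{thm:old2}. Part 3 is the main advance. Its threshold $n_0$
is the same for all $S$-state sources and all rates, so that it applies
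however small $P_e^*(n,R)$ may be. The proof gives no explicit value of
$n_0$, and the code is not meant for practical block lengths.

\begin{remark}
Exhaustive search over very short codes is an old device \cite{Ziv},
which is also used in \cite{KKU10}. Sorting is needed because distant
parts of the input may have to share bits. For example, take binary
alphabets, Hamming distortion and zero levels. Suppose that $\y$ vanishes
on the first half, $\x$ vanishes on the second half, and the other bits
are arbitrary. Coding consecutive short blocks separately takes about
$n$ bits. The modulo-2 sum of the two free halves, formed as in
\cite{KKU08}, takes $n/2$.
\end{remark}

\subsection{Memoryless case}
For a DMS $P$, define
\[
 E(R,P)=\inf\{D(Q\Vert P):R^*(Q)>R\},
\]
where $\inf\emptyset=\infty$. We show in Appendix \ref{app:lem} that
$R^*(\cdot)$ is continuous. Thus $E(R,P)>0$ whenever $R>R^*(P)$.

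\begin{theorem}\label{thm:exp}
There is a sequence $\epsilon_n\to0$ such that the following hold for
every DMS $P$ and every $R\geq0$.
\begin{enumerate}
\item The code of Theorem \ref{thm:main} satisfies
$\Pr\{\ell_n(Z^n)>n(R+\epsilon_n)\}\leq(n+1)^q2^{-nE(R,P)}$ for all $n$.
\item If a sequence of codes has $\limsup_n(1/n)\log\abs{\cM_n}\leq R$,
its error probabilities $p_n$ satisfy
$\limsup_n-(1/n)\log p_n\leq E(R,P)$.
\item If $R<R^*(P)$, then $1-P_e^*(n,R)$ tends to zero exponentially.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:exp}. In comparison with Theorem
\ref{thm:old}, the Wyner-Ziv rates are replaced by $R^*(P)$, the slack in
the distortion is removed, and the bound $\gamma$ on the probability is
replaced by the best possible exponential decay.

\begin{remark}\label{rem:normal}
Theorem \ref{thm:old} does not assume normality, but its improvement
does not need it either if the slack $\gamma$ is kept. Subtract
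$\min_{\hat x}d^{(1)}(x,\hat x)$ from $d^{(1)}$, and likewise for
$d^{(2)}$. Run the code for the resulting normal measures at every pair
of levels in a finite grid of mesh $\gamma/2$. Among the outputs whose
original distortions are at most $\Delta^{(i)}+\gamma$, send the
shortest, together with its grid point. For a DMS $P$ with
$R^*(P)\leq R$, subtract the expected minima from the levels and round
up to the grid. Outside an event of exponentially small probability,
this grid point is admissible by Hoeffding's inequality, and it needs at
most $n(R+\gamma)$ bits by Theorem \ref{thm:exp}.
\end{remark}

\section{Second-order rate}\label{sec:second}
\subsection{Previous results}
For a DMS, let $M^*(n,\varepsilon)$ be the least number of messages of a
code with error probability at most $\varepsilon$. With one decoder and
no side information, the second-order term of $\log M^*(n,\varepsilon)$
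is governed by the variance of a function known as the tilted information
\cite{Kont,IK,KV}. Second-order results with side information include
\cite{LTM,ZM,Zhou,Cao}. They concern problems whose first-order rate has
a single-letter formula. Here we obtain a tilted information from the
operational rate alone.

\subsection{Universal coding based on type covering}
In this section, distributions $Q$ are restricted to the support of $P$.

\begin{definition}
A real function $\jmath$ on the support of $P$ is a \emph{tilted
information} at $P$ if $E_P[\jmath]=R^*(P)$ and
\begin{equation}
 R^*(Q)\geq E_Q[\jmath]-D(Q\Vert P)\quad\text{for all }Q.\label{eq:tilt}
\end{equation}
The source $P$ is \emph{regular} if $Q\mapsto R^*(Q)$ is differentiable
at $P$.
\end{definition}

At a regular $P$, \eqref{eq:tilt} forces $\jmath$ to be the gradient of
$R^*$, normalized to have mean $R^*(P)$.

\begin{theorem}\label{thm:kv}
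Every DMS has a tilted information, and Lebesgue-almost every DMS is
regular. If $\jmath$ is a tilted information at $P$ and $\tau>0$, every
code of block length $n$ with $M$ messages has error probability at least
\[
 \Pr\Bigl\{\sum_{i=1}^n\jmath(Z_i)\geq\log M+\tau\Bigr\}-2^{-\tau}.
\]
\end{theorem}

For the direct part we use the \emph{type-covering code}. It sends the
count vector $N$ of $\z$, and then the index of a pair serving $\z$ in a
smallest cover of $\cT_N$. This code is universal and makes no error,
but it is not efficient. Let $\Phi$ be the standard normal distribution
function.

\begin{theorem}\label{thm:disp}
Let $P$ be a regular DMS and $V=\mathrm{Var}_P[\jmath]$. There are
numbers $0\leq\theta_n=o(n)$ and a set $\cN$ of positive integers of
natural density one such that, for every $\varepsilon\in(0,1)$,
\begin{equation}
 \log M^*(n,\varepsilon)
 =nR^*(P)+\theta_n+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+o(\sqrt n)
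 \label{eq:disp}
\end{equation}
as $n\to\infty$ in $\cN$. The $(1-\varepsilon)$-quantile of the length of
the type-covering code has the same expansion. If in addition
$R^*(P)=R_{KU}(P)$, then $\theta_n=O(\log n)$ and $\cN$ may be taken to
be the set of all positive integers.
\end{theorem}

Both theorems are proved in Appendix \ref{app:disp}. Neither $\theta_n$
nor $\cN$ depends on $\varepsilon$. Hence, along $\cN$, passing from
error probability $1/2$ to $\varepsilon$ costs
$\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+o(\sqrt n)$ bits.

\subsection{Binary symmetric case}
Let $X$ and $Y$ be uniform bits with $\Pr\{X\neq Y\}=p$, and take Hamming
distortions with a common level $\Delta$, where $0<\Delta<p<1/2$. It is
shown in \cite[proof of Theorem 8]{KKU08} that $R^*(P)=h(p)-h(\Delta)$
and that the rate of Theorem \ref{thm:old} is strictly larger.

Lossy coding of $X\oplus Y$ gives $R^*(Q)\leq h(Q\{X\neq Y\})-h(\Delta)$
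for $Q$ near $P$. Together with \eqref{eq:tilt}, this places $R^*$ between
two smooth functions which agree at $P$, so $P$ is regular. Taking for
$U$ the optimal reproduction of $X\oplus Y$ shows that
$R_{KU}(P)=R^*(P)$. Therefore \eqref{eq:disp} holds along all $n$, with
$\theta_n=O(\log n)$ and
\[
 V=p(1-p)\Bigl(\log\frac{1-p}{p}\Bigr)^2.
\]

\section{Conclusion}\label{sec:concl}
We gave a linear-time universal code for lossy complementary delivery
which, after an arbitrarily small increase of the rate, asymptotically
matches the error probability of the best code for every finite-state
source. For memoryless sources we obtained the error exponent and, under
the restrictions of Theorem \ref{thm:disp}, the dispersion.

Both quantities are expressed through $R^*(\cdot)$, which we have not
evaluated in general. We also have no explicit bound on $n_0$ or, in
general, on $\theta_n$, and we do not know whether exceptional block
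lengths in Theorem \ref{thm:disp} really occur.

\appendix[Proofs of Theorems]

\subsection{Lemmas on covers}\label{app:lem}
Let $A(N)\geq1$ be the largest number of members of $\cT_N$ served by one
decoder pair, with $A(0)=1$, and put $a(N)=\log A(N)$. A related count is
used in \cite{Cao} for a problem with one informed decoder. Let $C(N)$ be
the size of a smallest cover of $\cT_N$.

A \emph{patch} is a set $J$ of positions together with a letter of $\cZ$
for each position in $J$. In length $n$ there are at most
$2^{n\kappa(s/n)}$ patches with $\abs{J}\leq s$, where
\[
 \kappa(u)=h(\min\{u,1/2\})+u\log q.
\]
The function $\kappa$ is continuous, increasing and concave, and
$\kappa(0)=0$. Thus $t\kappa(s/t)$ is nondecreasing in $t$. For fixed $s$
it is $O(\log t)$.

A decoder pair of length $n$ serves $\z$ \emph{with excess $s$} if its
$i$-th total distortion is at most $n\Delta^{(i)}+s\dmax$ for $i=1,2$.
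Let $d_+$ be the smallest positive value of the two distortion measures,
and put $c=2(\dmax/d_++1)$.

\begin{lemma}\label{lem:repair}
For $s\geq1$, the sequences which a decoder pair of length $n$ serves
with excess $s$ have a cover of size at most $2^{n\kappa(cs/n)}$.
\end{lemma}
\begin{IEEEproof}
For each patch with $\abs{J}\leq cs$, overwrite both outputs on $J$ by
zero-distortion reproductions of the letters of the patch. If the patch
agrees with $\z$, no distortion increases, and each position of $J$ where
the $i$-th distortion was positive lowers the $i$-th total by at least
$d_+$. Hence at most $\lceil s\dmax/d_+\rceil\leq cs/2$ positions per
decoder remove the excess.
\end{IEEEproof}

The next lemma is Ahlswede's covering argument \cite{Ahlswede}.

\begin{lemma}\label{lem:cover}
If $\norm{N}=n$, then
$\abs{\cT_N}/A(N)\leq C(N)\leq(1+n\log q)\abs{\cT_N}/A(N)$.
\end{lemma}
\begin{IEEEproof}
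The lower bound is clear. Take a pair attaining $A(N)$, and relabel the
positions of its inputs and outputs by one uniformly random permutation.
The new pair serves any given $\z\in\cT_N$ with probability
$\alpha=A(N)/\abs{\cT_N}$. With
$M=\lfloor\alpha^{-1}\ln\abs{\cT_N}\rfloor+1$ independent permutations,
the expected number of unserved sequences is at most
$\abs{\cT_N}e^{-M\alpha}<1$.
\end{IEEEproof}

For a real vector $v\geq0$, put $a(v)=a(\lfloor v\rfloor)$, rounding each
coordinate.

\begin{lemma}\label{lem:g}
The function $a$ is nondecreasing and superadditive. The limit
$g(v)=\lim_{t\to\infty}a(tv)/t$ exists and is concave and positively
homogeneous, and $0\leq a\leq g$. On the set of distributions, $g$ is
continuous and the convergence is uniform.
\end{lemma}
\begin{IEEEproof}
Concatenating decoder pairs gives $A(N+N')\geq A(N)A(N')$. Since
$A\geq1$ and $\lfloor v+v'\rfloor\geq\lfloor v\rfloor+\lfloor v'\rfloor$,
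the first claim follows. As $a(v)\leq\norm{v}\log q$, Fekete's lemma shows
that the limit exists, is finite, and equals $\sup_ta(tv)/t\geq a(v)$. It
is homogeneous and superadditive, and hence concave.

We next show that, if $\norm{N'}=s\geq1$ and $\norm{N}+s\leq t$, then
\begin{equation}
 a(N+N')\leq a(N)+2t\kappa(cs/t).\label{eq:reverse}
\end{equation}
Take a pair attaining $A(N+N')$. Each sequence of $\cT_{N+N'}$ agrees with
a patch whose letters have count vector $N'$. So one such patch agrees
with at least $A(N+N')2^{-t\kappa(s/t)}$ of the served sequences. Fix the
inputs on its positions accordingly, and delete the outputs there. The
resulting pair serves that many members of $\cT_N$ with excess $s$. By
Lemma \ref{lem:repair}, their number is at most $2^{t\kappa(cs/t)}A(N)$
(trivially so if $N=0$). This proves \eqref{eq:reverse}.

For distributions $Q$ and $Q'$, apply \eqref{eq:reverse} with $N$ the
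coordinatewise minimum of $\lfloor tQ\rfloor$ and $\lfloor tQ'\rfloor$.
With monotonicity, this gives
\[
 \abs{a(tQ)-a(tQ')}/t\leq2\kappa\bigl(c\norm{Q-Q'}+cq/t\bigr).
\]
Letting $t\to\infty$ shows that $g$ is continuous. The same inequality
and convergence on a finite net give uniform convergence.
\end{IEEEproof}

Define the continuous function $\rho(Q)=H(Q)-g(Q)$. By \eqref{eq:types}
and Lemmas \ref{lem:cover} and \ref{lem:g}, for $\norm{N}=n$ we have
\begin{align}
 A(N)/\abs{\cT_N}&\leq(n+1)^q2^{-n\rho(N/n)},\label{eq:frac}\\
 \log C(N)&=n\rho(N/n)+o(n)\quad\text{uniformly in }N.\label{eq:size}
\end{align}
In particular $0\leq\rho\leq\log q$.

\begin{lemma}\label{lem:oper}
For a stationary ergodic source,
$R^*=\inf\{R:P_e^*(n,R)\to0\}$. For a DMS, $R^*(P)=\rho(P)$.
\end{lemma}
\begin{IEEEproof}
Since the distortions are bounded, $P_e^*(n,R)\to0$ implies $R^*\leq R$.
Conversely, let $R>R'>R^*$, and choose $\eta>0$ with
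$R'+\kappa(2c\eta)<R$. There is a code of some length $l$ with rate at
most $R'$ and expected distortions at most $\Delta^{(i)}+\eta\dmax$. Cut
$\{1,\dots,n\}$ into $l$ nearly equal intervals. On the $u$-th interval,
apply this code to consecutive blocks starting at positions congruent to
$u$ modulo $l$. The $O(l^2)$ positions left over are reproduced
arbitrarily.

By Birkhoff's theorem for the $l$-th power of the shift, the vector of
mean distortions on the $u$-th interval has an almost sure limit $F_u$.
The mean $l^{-1}\sum_uF_u$ is the limit of the averages over all sliding
blocks. By ergodicity it is the expected distortion vector of the short
code. Thus, with probability tending to one, $Z^n$ is served with excess
$2\eta n$ by one of at most $2^{nR'}$ pairs. Lemma \ref{lem:repair} gives
$P_e^*(n,R)\to0$.

For a DMS, the type of $Z^n$ tends to $P$ in probability. If
$R>\rho(P)$, the union of the covers of the types near $P$ gives
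$P_e^*(n,R)\to0$ by \eqref{eq:size}. If $R<\rho(P)$, then
\eqref{eq:frac} gives $P_e^*(n,R)\to1$.
\end{IEEEproof}

Blocks of length $l$ may be regarded as letters, with the normal measures
$d_l^{(i)}$ and the same levels. This does not change the meaning of
serving. Let $\rho_l$ be the function $\rho$ of that problem. It is
continuous, $0\leq\rho_l\leq l\log q$, and \eqref{eq:frac} and
\eqref{eq:size} hold for it, with $q^l$ in place of $q$ and the number of
blocks in place of $n$. Block type classes are also used for converses
in single-decoder lossy coding in \cite{Merhav23}.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We first bound the length of each codeword.

\begin{lemma}\label{lem:length}
For every power of two $l$ there is a sequence $\epsilon_n(l)\to0$ such
that
\[
 \ell_n(\z)\leq\frac nl\rho_l(Q_l(\z))+n\epsilon_n(l)
 \quad\text{for all }\z\in\cZ^n.
\]
\end{lemma}
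\begin{IEEEproof}
By \eqref{eq:param}, the number $\Lambda$ of possible labels is at most
$(k+1)^{\sqrt k}$. Hence $\log\Lambda=o(k)$, and
$\Lambda\leq2^k\leq\sqrt m$ for large $n$, so that
$\Lambda/r\leq k/\sqrt m\to0$. The labels, the rounding of the index
lengths and the uncoded letters take $o(n)$ bits in total.

A label which occurs $\nu$ times occupies an interval of ranks. It
therefore occurs $\lfloor\nu/G\rfloor$ or $\lceil\nu/G\rceil$ times in
every group. So the distribution of labels in any group is within
$\Lambda/r$ of their overall distribution. Let $n$ be so large that $l$
divides $b$. Then the label of a segment determines its $l$-block type,
and every group $\bm w$ satisfies
\[
 \norm{Q_l(\bm w)-Q_l(\z)}\leq\Lambda/r+O(m/n)\to0.
\]
The $b$-block type class of $\bm w$ is contained in its $l$-block type
class. By \eqref{eq:size} and the uniform continuity of $\rho_l$, the
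logarithm of the size of its smallest cover is at most
$(m/l)\rho_l(Q_l(\z))+o(m)$, uniformly in $\z$ and $\bm w$. Summing over
the $G\leq n/m$ groups proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 1]
Every group is served and the last letters have distortion zero, so no
error occurs.

There are $2^{O(mq^m)}$ decoder pairs of length $m$, and a smallest cover
has at most $q^m$ members. By \eqref{eq:param}, the search examines
$2^{O(mq^{2m})}=n^{o(1)}$ lists, each in $n^{o(1)}$ time. Its results are
stored in encoding and decoding tables addressed by $O(m)$ bits. Finding
the labels takes $O(k)$ operations per segment, counting sort takes
$O(n/k+\Lambda)$ operations, and each group takes $O(m)$ operations. The
total is $O(n)$ at every terminal.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2]
Fix $R'\in(R^*,R)$ and any $\eta>0$ with $R'+\eta\log q<R$. By Lemma
\ref{lem:oper}, there are a power of two $l$ with
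$R'+\eta\log q+1/l<R$ and a code of length $l$ with at most $2^{lR'}$
messages and error probability at most $\eta^2$. Put
$T=\lfloor n/l\rfloor$. By stationarity and Markov's inequality, with
probability at least $1-\eta$ this code errs on at most $\eta T$ of the
$T$ blocks of $Z^n$.

In that event, the same is true for the whole $l$-block type class of
$Z^{Tl}$. By specifying the erroneous blocks, their contents, and the
messages for the other blocks, we cover this class with at most
$2^Tq^{l\eta T}2^{TlR'}$ pairs. Then \eqref{eq:size} gives
\[
 \rho_l(Q_l(Z^n))/l\leq R'+\eta\log q+1/l+o(1),
\]
and Lemma \ref{lem:length} gives $\ell_n(Z^n)\leq nR$ for large $n$.
Since $\eta$ can be arbitrarily small, the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 3]
Choose a power of two $l$ with $(2\log S)/l\leq\gamma/8$, and put
$T=\lfloor n/l\rfloor$. Let $B$ be the event
\[
 \rho_l(Q_l(Z^n))>l(R+\gamma/2).
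\]
Once $\epsilon_n(l)\leq\gamma/2$, Lemma \ref{lem:length} bounds the left
side of \eqref{eq:main} by $\Pr(B)$. It suffices to show that every code
with at most $2^{nR}$ messages has error probability at least
$(1-2^{-n\gamma/4})\Pr(B)$.

Give the $t$-th block the \emph{color} $(\sigma_{(t-1)l},\sigma_{tl})$.
Conditionally on $\sigma_0,\sigma_l,\dots,\sigma_{Tl}$, the $T$ blocks
and the last $n-Tl$ letters are independent, and blocks of one color have
the same law. Condition further on these last letters and, for each color
$\omega$, on the count vector $N_\omega$ of the blocks of that color. Put
$N=\sum_\omega N_\omega$, a count vector on $\cZ^l$. It determines whether
$B$ occurs.

Under this conditioning, $Z^{Tl}$ is uniform on a set $\cO\subseteq\cT_N$
of size $\prod_\omega\abs{\cT_{N_\omega}}$. Every member of $\cT_N$ has a
coloring of its blocks in which each color $\omega$ has count vector
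$N_\omega$. There are at most $S^{2T}$ colorings, and each fits at most
$\abs{\cO}$ members. Hence
\begin{equation}
 \abs{\cT_N}\leq S^{2T}\abs{\cO}\leq2^{n\gamma/8}\abs{\cO}.
 \label{eq:orbit}
\end{equation}

With the last letters fixed, each message of the competing code defines a
decoder pair of length $Tl$. If no error occurs, one of these pairs
serves $Z^{Tl}$ with excess $l$. By Lemma \ref{lem:repair}, the error-free
members of $\cO$ have a cover of size at most $2^{nR+n\kappa(cl/n)}$. On
$B$ we have
\[
 T\rho_l(N/T)\geq n(R+\gamma/2)-l\log q.
\]
So, by \eqref{eq:frac} for blocks and by \eqref{eq:orbit}, the conditional
probability of no error on $B$ is at most
\[
 2^{n\gamma/8}\,2^{n\kappa(cl/n)}\,(n+1)^{q^l}q^l\,2^{-n\gamma/2}.
\]
This bound involves neither $R$ nor $(\pi,W)$. It is at most
$2^{-n\gamma/4}$ for $n\geq n_0(S,\gamma)$. Averaging over the
conditioning completes the proof.
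\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:exp}}\label{app:exp}
\begin{IEEEproof}
By Lemma \ref{lem:oper}, $\rho=R^*$. The class of a type $Q$ has
probability between $(n+1)^{-q}2^{-nD(Q\Vert P)}$ and
$2^{-nD(Q\Vert P)}$.

Take $\epsilon_n=\epsilon_n(1)$. By Lemma \ref{lem:length}, an overflow
occurs only for types $Q$ with $R^*(Q)>R$. Summing over these types gives
part 1.

For part 2, fix $Q$ with $R^*(Q)>R$ and $D(Q\Vert P)<\infty$. Choose
types $Q^{(n)}\to Q$ within the support of $Q$. By continuity and
\eqref{eq:frac}, the codes are correct on a vanishing fraction of the
class of $Q^{(n)}$. Hence
$p_n\geq\frac12(n+1)^{-q}2^{-nD(Q^{(n)}\Vert P)}$ for large $n$. Let
$n\to\infty$ and take the infimum over $Q$.

For part 3, summing \eqref{eq:frac} over the types gives
\[
 1-P_e^*(n,R)\leq(n+1)^{2q}\,
 2^{-n\min_Q[D(Q\Vert P)+\max\{R^*(Q)-R,0\}]}.
\]
When $R<R^*(P)$, the minimum is positive by continuity and compactness.
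\end{IEEEproof}

\subsection{Proofs of Theorem \ref{thm:kv} and Theorem \ref{thm:disp}}
\label{app:disp}
Here all vectors and source sequences are restricted to the support of
$P$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:kv}]
The function $g=H-R^*$ is concave, so it is differentiable almost
everywhere in the interior of the full simplex. Hence almost every DMS is
regular.

Any $P$ lies in the relative interior of the simplex over its support. By
concavity and homogeneity, there is a vector $\beta$ with
\begin{equation}
 g(v)\leq\ip{\beta}{v}\ \text{ for all }v\geq0,\qquad
 g(P)=\ip{\beta}{P}.\label{eq:beta}
\end{equation}
Substituting $g=H-R^*$ shows that \eqref{eq:beta} holds if and only if
$\jmath=-\log P-\beta$ is a tilted information.

For a decoder pair of length $n$, let $\Xi$ be the sum of
$2^{-\sum_i\beta(z_i)}$ over the sequences that it serves. Concatenating
$t$ copies of the pair and using $a\leq g$, we get
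\[
 \Xi^t\leq\sum_{\norm{N}=nt}A(N)2^{-\ip{\beta}{N}}\leq(nt+1)^q.
\]
Letting $t\to\infty$ gives $\Xi\leq1$. Now
$P^n(\z)=2^{-\sum_i\beta(z_i)}2^{-\sum_i\jmath(z_i)}$. So the probability
that this pair serves $Z^n$ and $\sum_i\jmath(Z_i)\geq\log M+\tau$ is at
most $2^{-\tau}/M$. Summing over the $M$ messages proves the bound.
\end{IEEEproof}

Now let $P$ be regular, and define
\[
 \theta(v)=\ip{\beta}{v}-a(v),\qquad\theta_n=\theta(nP).
\]
By Lemma \ref{lem:g} and \eqref{eq:beta}, $\theta$ is nonnegative and
subadditive, and $\theta_n=o(n)$. Let $\Omega_n(K)$ be the maximum of
$\abs{\theta(N)-\theta_n}$ over the count vectors with $\norm{N}=n$ and
$\norm{N-nP}\leq K\sqrt n$, or zero if there are none.

\begin{lemma}\label{lem:flat}
There is a set $\cN$ of density one along which $\Omega_n(K)=o(\sqrt n)$
for every $K$. If $\theta_n=o(\sqrt n)$, this holds along all $n$.
\end{lemma}
\begin{IEEEproof}
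Fix $K,\eta>0$. For a constant $L$ and a large integer $t$, put
$\mu=\lceil L\sqrt t\rceil$. Let $u$ be a vector with coordinate sum zero
and $\norm{u}\leq2K\sqrt t$. If $L$ is large, $P+u/\mu$ is a distribution,
and
\[
 \theta(\mu P+u)
 =\mu\bigl[\ip{\beta}{P+u/\mu}-g(P+u/\mu)\bigr]+(g-a)(\mu P+u).
\]
The function $\ip{\beta}{Q}-g(Q)$ is differentiable at $P$ and has its
minimum $0$ there, so it is $o(\norm{Q-P})$. Since
$\norm{u}/\mu\leq2K/L$, we can fix $L$ so large that the first term is at
most $\eta\norm{u}/(4K)\leq\eta\sqrt t/2$. By Lemma \ref{lem:g}, the
second term is $o(\mu)=o(\sqrt t)$ uniformly in $u$. Thus
$\theta(\mu P+u)\leq\eta\sqrt t$ for all such $u$ when $t$ is large.

Let $t<n\leq2t$. Subadditivity, applied to the decompositions
\[
 nP+u=(n-\mu)P+(\mu P+u),\qquad(n+\mu)P=(nP+u)+(\mu P-u),
\]
gives
\[
 \theta_{n+\mu}-\eta\sqrt t\leq\theta(nP+u)\leq\theta_{n-\mu}+\eta\sqrt t.
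\]
This holds for $u=0$ as well, and therefore
\begin{equation}
 \Omega_n(K)\leq\theta_{n-\mu}-\theta_{n+\mu}+2\eta\sqrt t.
 \label{eq:osc}
\end{equation}
As $\eta$ is arbitrary, this proves the second claim.

For the first claim, sum \eqref{eq:osc} over $n$. The sum telescopes, and
$\theta\geq0$, so
\[
 \sum_{t<n\leq2t}\Omega_n(K)
 \leq2\mu\max_{i\leq2t}\theta_i+2\eta t^{3/2}=(2\eta+o(1))t^{3/2}.
\]
Since $\eta$ is arbitrary, Markov's inequality shows that
$\mathcal E_K=\{n:\Omega_n(K)>\sqrt n/K\}$ has density zero for every
positive integer $K$. These sets increase with $K$. Choose
$n_1<n_2<\cdots$ so that $\abs{\mathcal E_K\cap[1,n]}\leq n/K$ for all
$n\geq n_K$. The complement of
$\bigcup_K(\mathcal E_K\cap[n_K,n_{K+1}))$ is the required set.
\end{IEEEproof}

The last lemma is a fixed-type version of the direct part of \cite{KU}.

\begin{lemma}\label{lem:ku}
$\theta_t\leq t(R_{KU}(P)-R^*(P))+O(\log t)$.
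\end{lemma}
\begin{IEEEproof}
Let $U,\varphi^{(1)},\varphi^{(2)}$ attain $R_{KU}(P)$. Put
$\tilde N=\lfloor tP_{XYU}\rfloor$, and let $N\leq tP$ be its marginal on
$\cZ$. Then $\norm{N}\geq t-q\abs{\cU}$. Say that a word $\bm u$
\emph{matches} $\z$, $\x$ or $\y$ if their joint count vector is
$\tilde N$ or the corresponding marginal of $\tilde N$. For $\z\in\cT_N$
and $\bm u$ uniform on the class of the $\cU$-marginal, denote the three
matching probabilities by $p_Z,p_X,p_Y$. They do not depend on $\z$, and
\eqref{eq:types} gives
\[
 \log p_F=-tI(F;U)+O(\log t),\qquad F=Z,X,Y.
\]

Draw $M_0=\lceil1/(2(p_X+p_Y))\rceil$ such words independently. Decoder
$i$ takes the first word matching its side information, if there is one,
and applies $\varphi^{(i)}$ letter by letter. Suppose that one word
matches $\z$ and no other word matches $\x$ or $\y$. Then the total
distortions are at most $t\Delta^{(i)}$, so $\z$ is served with excess
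$q\abs{\cU}$. This event has probability at least
\[
 M_0p_Z\bigl(1-(M_0-1)(p_X+p_Y)\bigr)\geq\frac{p_Z}{4(p_X+p_Y)}
 \geq2^{-tR_{KU}(P)-O(\log t)}.
\]
Some choice of the words thus serves at least this fraction of $\cT_N$
with excess $q\abs{\cU}$. By Lemma \ref{lem:repair} and \eqref{eq:types},
\[
 a(tP)\geq a(N)\geq tH(P)-tR_{KU}(P)-O(\log t).
\]
Since $\theta_t=t(H(P)-R^*(P))-a(tP)$, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:disp}]
Put $\lambda(N)=\log\abs{\cT_N}-a(N)$. For fixed $K$ and
$\norm{N-nP}\leq K\sqrt n$, we have $nD(N/n\Vert P)=O(1)$. Then
\eqref{eq:types} gives
\[
 \lambda(N)=\ip{-\log P}{N}-\ip{\beta}{N}+\theta(N)+O(\log n)
 =\ip{\jmath}{N}+\theta(N)+O(\log n).
\]
Let $N_n$ be the count vector of $Z^n$. The variables
$\norm{N_n-nP}/\sqrt n$ are tight, and
$\ip{\jmath}{N_n}=\sum_i\jmath(Z_i)$. By Lemma \ref{lem:flat} and the
central limit theorem,
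\begin{equation}
 \frac{\lambda(N_n)-nR^*(P)-\theta_n}{\sqrt n}\label{eq:clt}
\end{equation}
converges in law along $\cN$ to a centered normal variable of variance
$V$, which is the constant zero if $V=0$.

By Lemma \ref{lem:cover}, the length of the type-covering code is
$\lambda(N_n)+O(\log n)$. Its $(1-\varepsilon)$-quantile therefore has the
stated expansion, and this quantile bounds $\log M^*(n,\varepsilon)$ from
above. On the other hand, $M$ messages serve at most a fraction
$M2^{-\lambda(N)}$ of $\cT_N$. Since $Z^n$ is uniform on each type class,
every code with $M$ messages has error probability at least
\[
 \Pr\{\lambda(N_n)\geq\log M+\log n\}-1/n.
\]
The limit law of \eqref{eq:clt} now gives the matching lower bound, which
proves \eqref{eq:disp}.

Finally, if $R^*(P)=R_{KU}(P)$, Lemma \ref{lem:ku} gives
$\theta_n=O(\log n)$, and Lemma \ref{lem:flat} applies along all $n$.
\end{IEEEproof}

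\end{document}
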